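\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{D-1}}
\newcommand{\Proj}{\mathbf{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dv}{div}

\title{A Short Proof of First-Token Attraction in Mamba Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nguyen et al.\ recently proved that, in a continuous-depth Mamba model on the sphere, almost every initialization leads every token exponentially fast to the first token or its antipode. Their proof combines an invariant box for the pairwise interactions, an exit-time analysis, a linearization, and the center-stable manifold theorem. We give a proof that needs none of these. Once the earlier tokens have converged, the next token faces a single great sphere on which its velocity asymptotically vanishes. The flow expands volume there, so only a null set of trajectories can approach it. Along every other trajectory, one division turns the dynamics into a linear contraction with a small error. The proof does not use symmetry of the input-output matrix, and it gives an explicit rate that is independent of the sequence length. It also covers time-dependent parameters, with no exceptional set of starting times.
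\end{abstract}

\section{Introduction}

Transformers \cite{vaswani} and state space models are two leading families of deep sequence models. Within the second family, Mamba \cite{mamba} lets the coefficients of its recurrence depend on the input. To understand what a deep stack of such layers does to a sequence, one can treat depth as time and tokens as interacting particles. For attention, this viewpoint has produced a number of clustering theorems \cite{geshkovski,karagodin,abella}.

For Mamba, Vo et al.\ \cite{vo} treated one-dimensional tokens without normalization. Nguyen et al.\ \cite{source} then considered normalized tokens in any dimension. Their main theorem \cite[Theorem~3.6]{source} concerns parameters shared across channels. It says that, for almost every initialization, each token converges exponentially to plus or minus the first token.

\subsection{Our Contributions}

\begin{itemize}
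\item We prove this theorem from one short lemma about a single token and an induction along the sequence (Appendices~\ref{app:lemma} and~\ref{app:main}). Beyond elementary ODE theory, we use only Liouville's formula, Fatou's lemma and Fubini's theorem.
\item The proof gives a stronger statement at no extra cost. The input-output matrix may be nonsymmetric, and the rate is explicit and depends neither on the sequence length nor on the initial positions of the later tokens (Theorem~\ref{thm:main}).
\item The same lemma yields the single-cluster result and the time-dependent result of \cite{source}, both under weaker hypotheses (Proposition~\ref{prop:positive} and Theorem~\ref{thm:time}).
\end{itemize}

\paragraph{The original proof works to recover positivity.}
Mamba interactions can have either sign. The proof in \cite{source} first handles positive interactions, using evolution equations for all pairwise products, an invariant box, and a chain of barrier estimates. It then reflects tokens to bring a general trajectory into that box. If this fails, it shows that the trajectory converges to a point in a continuum of equilibria. Finally, it linearizes the coupled system at these equilibria and covers them by finitely many neighborhoods from the center-stable manifold theorem.

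\paragraph{Our approach ignores the signs.}
An earlier token $x_j$ enters the bilinear part of the interaction only through $x_jx_j^\top$, which is unchanged by $x_j\mapsto-x_j$. So no positivity or reflection is needed. We also never determine where an exceptional trajectory goes. It is enough to know that the Jacobian of the flow blows up along it, which on a space of finite volume can happen only on a null set. We keep two ideas from \cite{source}: the induction over tokens, also used in \cite{karagodin}, and the case distinction according to whether $\ip{x_l}{S_{BC}x_1}$ tends to zero. The volume argument is in the spirit of Rantzer \cite{rantzer}, and the division is a classical device that Yi \cite{yi} recently used for causal attention.

\paragraph{Organization.}
Section~\ref{sec:model} recalls the model. Section~\ref{sec:results} states the results and outlines the argument. Appendix~\ref{app:related} discusses earlier work, and Appendix~\ref{app:proofs} contains the complete proofs.

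\section{Mamba Dynamics on the Sphere}\label{sec:model}

\subsection{Background -- the Channel-Shared Model}

Unrolling the selective recurrence of a Mamba layer expresses each output as a combination of the current and earlier tokens. Normalization confines the tokens to the unit sphere $\Sph\subset\R^D$, $D\ge2$, and is modeled by the tangent projection $\Proj_x(y)=y-\ip{x}{y}x$. When all channels share their parameters, the continuous-depth system is \cite[Eqs.~(10)--(11)]{source}
\begin{equation}\label{eq:mamba}
\dot x_l=\sum_{j=1}^{l-1}w_{lj}\,\ip{x_l}{Sx_j}\,\Proj_{x_l}(x_j),\qquad l=1,\dots,L,
\end{equation}
where
\begin{equation}\label{eq:weights}
w_{lj}=\Delta(x_l)\exp\Big(-a\sum_{k=j+1}^{l}\Delta(x_k)\Big),\qquad
\Delta(x)=\ln\big(1+e^{\ip{\alpha}{x}}\big).
\end{equation}
The parameters are the input-output matrix $S=S_{BC}\in\R^{D\times D}$, the step-size vector $\alpha\in\R^D$, and the decay coefficient $a\in\R$. The vector field is smooth and the phase space is compact, so solutions exist for all time.

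\subsection{The First Token Is Fixed and the Weights Are Positive}

For $l=1$ the sum in \eqref{eq:mamba} is empty, so the first token does not move. We write
\[
v=x_1(0),\qquad \gamma=\ip{v}{Sv},\qquad m=\gamma\min_{x\in\Sph}\Delta(x)e^{-a\Delta(x)}.
\]
Each weight $w_{lj}$ is a smooth positive function of $x_1,\dots,x_l$ alone. If $\gamma>0$, then $\gamma w_{l,l-1}\ge m>0$. Our convergence proofs use nothing else about the weights.

\section{Theoretical Results}\label{sec:results}

Throughout, the parameters and $v$ are fixed, and null sets refer to the product of the surface measures. The notation $f\lesssim g$ means $f\le Cg$ for a constant $C$ that is independent of time but may depend on the trajectory.

\subsection{The First Token Attracts Almost Every Sequence}

\begin{theorem}[Exponential attraction by the first token]\label{thm:main}
Let $S$ be any real matrix with $\gamma=\ip{v}{Sv}>0$. There is a null set $\Omega\subset(\Sph)^{L-1}$ with the following property. For every solution of \eqref{eq:mamba} with $x_1(0)=v$ and $(x_2(0),\dots,x_L(0))\notin\Omega$, there are signs $s_l\in\{-1,1\}$ such that
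\[
\sum_{l=1}^L|x_l(t)-s_lv|\lesssim e^{-ct}\qquad\text{for every }c\in(0,m).
\]
\end{theorem}

Theorem~3.6 of \cite{source} is this statement for symmetric $S$ and some unspecified $c>0$.

\paragraph{Proof strategy.}
Put $p=Sv/\gamma$, so that $\ip{p}{v}=1$. There are three steps.

\emph{Step 1 (reduction to one token).} If the earlier tokens converge exponentially to $\pm v$, then the next token $x$ satisfies $\dot x=\Proj_x(\beta uv+R)$. Here $u=\ip{p}{x}$, the scalar $\beta$ is at least $m$, and $R$ is exponentially small.

\emph{Step 2 (volume expands near $u=0$).} The divergence of this field is $\beta+O(|u|)+o(1)$. Hence only a null set of trajectories can have $u\to0$.

\emph{Step 3 (division by $u$).} Away from $u=0$, the vector $y=x/u$ satisfies $\dot y=\beta(v-y)$ up to an exponentially small error. Hence $y\to v$ whenever $u\not\to0$.

\medskip
When all interactions start positive, there is a single cluster and no exceptional set. For symmetric $S$, this is \cite[Proposition~3.7]{source}.

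\begin{proposition}[One cluster under positive interactions]\label{prop:positive}
Let $S$ be any real matrix, and suppose that $\ip{x_i(0)}{Sx_j(0)}>0$ for all $i,j$. Then these inequalities hold at all later times, and $\sum_l|x_l(t)-v|\lesssim e^{-ct}$ for every $c\in(0,m)$.
\end{proposition}

\begin{remark}[Sharpness]
The set $\Omega$ cannot be empty when $L\ge2$, because $x_2$ never moves if $\ip{x_2(0)}{Sv}=0$. The threshold $m$ cannot be raised in general. Indeed, for $\alpha=0$ the second token has $\beta=m$ and $R=0$, so \eqref{eq:chart} below gives $y(t)-v=e^{-mt}(y(0)-v)$ whenever $u(0)\ne0$.
\end{remark}

\begin{remark}[Other weights]
The general model in \cite[Eq.~(8)]{source} has the prefactor $\Delta(x_j)$ where \eqref{eq:weights} has $\Delta(x_l)$. Theorem~\ref{thm:main} and Proposition~\ref{prop:positive} hold for that choice too, and for any smooth positive weights $w_{lj}(x_1,\dots,x_l)$. The proofs are unchanged, with $m$ the minimum of $\gamma w_{l,l-1}$ over all $l$ and all configurations.
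\end{remark}

\subsection{Extension to Time-Dependent Parameters}

Now let $S$, $\alpha$ and $a$ in \eqref{eq:mamba}--\eqref{eq:weights} be continuous functions of $t\ge0$, and write $\Delta_t$ for the resulting step size.

\begin{theorem}[Attraction with time-dependent parameters]\label{thm:time}
Suppose that $\alpha(t)$ and $a(t)$ are bounded, that $\|S(t)-S_\infty\|\lesssim e^{-\kappa t}$ for some $\kappa>0$, and that $\gamma=\ip{v}{S_\infty v}>0$. Put $m=\gamma\inf_{t,x}\Delta_t(x)e^{-a(t)\Delta_t(x)}>0$. Then the conclusion of Theorem~\ref{thm:main} holds for every $c\in(0,\min\{m,\kappa\})$.
\end{theorem}

Theorem~3.9 of \cite{source} assumes in addition that $S(t)$ is symmetric, that $S_\infty$ is positive definite, and that $\alpha(t)$ and $a(t)$ converge exponentially. It also excludes a null set of time shifts of the parameters. Our hypotheses are preserved by time shifts, so no shift has to be excluded.

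\section{Conclusion and Limitation}

First-token attraction follows from two properties of a token whose predecessors have converged. Its flow expands volume near the great sphere $\{u=0\}$, and away from that sphere it is a perturbed linear contraction in the coordinate $x/u$.

\paragraph{Limitation.}
Like the theorem it reproves, our result concerns the channel-shared model in continuous depth. The rate is uniform, but the constant in front of the exponential depends on the trajectory. We do not revisit the separate results of \cite{source} on the motion of the first token under channel-dependent step sizes.

\appendix

\section{Related Works}\label{app:related}

\paragraph{Token Dynamics in Mamba}
The closest work is Nguyen et al.\ \cite{source}, which contains the only earlier proof of the attraction theorem that we know. Cheng et al.\ \cite{cheng} study a discrete-depth version of the model. They write the interaction through the matrices $x_jx_j^\top$ and measure alignment by a ratio of components, as we do. They obtain finite-depth attraction bounds for nonsymmetric $S$ under a positivity condition on the sign-adjusted initial tokens. That condition is a counterpart of the hypothesis of Proposition~\ref{prop:positive}, and it does not hold for almost every initialization.

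\paragraph{Clustering in Causal Attention}
Karagodin et al.\ \cite{karagodin} prove almost-everywhere consensus when the value matrix is the identity, working token by token and using a stable manifold argument. Rodr\'iguez Abella et al.\ \cite{abella} use input-to-state stability. Nguyen et al.\ \cite{twocluster} control exceptional trajectories through a scalar nonautonomous equation. Yi \cite{yi} proves a capture lemma in which dividing by the component along the limiting direction produces a contraction. Lemma~\ref{lem:token}(b) uses the same device, which is also familiar from the power method. We divide by $\ip{x}{Sv}$ because this cancels the sign-indefinite factor in the velocity.

\paragraph{Volume Arguments for Almost-Global Stability}
Rantzer \cite{rantzer} derives convergence of almost all trajectories from a divergence inequality and Liouville's formula. Masubuchi and Kikuchi \cite{masubuchi} give criteria of this kind for time-varying systems. Lemma~\ref{lem:token}(a) is an elementary instance of this idea, with constant density. Our contribution is to observe that these two classical devices together give the whole attraction theorem.

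\section{Proofs}\label{app:proofs}

\paragraph{Notation.}
We write $\sigma$ for the uniform probability measure on $\Sph$ and $\dv$ for the divergence on $\Sph$. The norm $\|\cdot\|_{C^1}$ bounds a function on $\Sph$ and its first derivatives.

\paragraph{Liouville's formula.}
We use the following textbook fact (see \cite[Chapter~V]{hartman}, applied in charts). Let $V(t,x)$ be a tangent vector field on $\Sph$ that is continuous together with its first derivatives in $x$. Then the solution maps $x(0)\mapsto x(t)$ of $\dot x=V(t,x)$ are $C^1$ diffeomorphisms of $\Sph$, and their Jacobians $J_t$ satisfy
\begin{equation}\label{eq:liouville}
J_t(x(0))=\exp\int_0^t(\dv V)(\tau,x(\tau))\,d\tau,\qquad \int_{\Sph}J_t\,d\sigma=1.
\end{equation}
The second identity is the change of variables formula.

\subsection{A Single Driven Token}\label{app:lemma}

\begin{lemma}\label{lem:token}
Let $v\in\Sph$ and $p\in\R^D$ satisfy $\ip{p}{v}=1$, and let $0<c<m$. Let $\beta(t,x)\in\R$ and $R(t,x)\in\R^D$ be continuous on $[0,\infty)\times\Sph$ together with their first derivatives in $x$, and suppose that
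\[
\beta\ge m,\qquad \|\beta(t,\cdot)\|_{C^1}\le C,\qquad \|R(t,\cdot)\|_{C^1}\le Ce^{-ct}.
\]
Consider the equation
\begin{equation}\label{eq:driven}
\dot x=V(t,x):=\Proj_x(\beta uv+R),\qquad u=\ip{p}{x}.
\end{equation}
\begin{itemize}
\item[(a)] The initial points for which $u(t)\to0$ form a null set.
\item[(b)] If $u(t)\not\to0$, then $|x(t)-sv|\lesssim e^{-ct}$ for some $s\in\{-1,1\}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The derivative of $u$ in the direction $\Proj_xv$ is $\ip{p}{\Proj_xv}=1-u\ip{x}{v}$. By the product rule,
\[
\dv V=\beta\big(1-u\ip{x}{v}\big)+u\dv(\beta\,\Proj_xv)+\dv(\Proj_xR)=\beta+O(|u|)+O(e^{-ct}),
\]
uniformly in $t$ and $x$. Along a trajectory with $u(t)\to0$, the divergence is therefore eventually at least $m/2$, and \eqref{eq:liouville} gives $J_t(x(0))\to\infty$. But Fatou's lemma gives $\int\liminf_{n\to\infty}J_n\,d\sigma\le1$, so this can happen only on a null set.

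\medskip
(b) Choose $\eta\in(0,1]$ such that $|u(T)|\ge\eta$ for arbitrarily large $T$. Where $u\ne0$, put $y=x/u$, so that $|y|=1/|u|$. Write $F=\beta uv+R$, so that $\dot x=F-\ip{x}{F}x$. The multiple of $x$ cancels in the quotient rule, leaving
\begin{equation}\label{eq:chart}
\dot y=\frac{F-\ip{p}{F}y}{u}=\beta(v-y)+r,\qquad r=\frac{R-\ip{p}{R}y}{u}.
\end{equation}
Whenever $|u|\ge\eta/2$, we have $|r|\le Ke^{-ct}$, where $K=(2C/\eta)(1+2|p|/\eta)$.

Fix $T$ with $|u(T)|\ge\eta$ and $Ke^{-cT}<m-c$. Put $\theta(t)=\exp\big(-\int_T^t\beta\big)\le e^{-m(t-T)}$, with $\beta$ evaluated along the trajectory. As long as $|u|\ge\eta/2$ on $[T,t]$, variation of constants gives
\begin{equation}\label{eq:duhamel}
\big|y(t)-\theta(t)y(T)-(1-\theta(t))v\big|\le K\int_T^te^{-m(t-\tau)}e^{-c\tau}\,d\tau\le\frac{Ke^{-ct}}{m-c}<1.
\end{equation}
Both $y(T)$ and $v$ have norm at most $1/\eta$, and so does any convex combination of them. Hence $|y(t)|<1/\eta+1\le2/\eta$, that is, $|u(t)|>\eta/2$. So $|u|$ never reaches $\eta/2$ after time $T$, and \eqref{eq:duhamel} holds for all $t\ge T$. Since $\theta(t)\lesssim e^{-mt}$, it follows that $|y(t)-v|\lesssim e^{-ct}$. Finally, $x=sy/|y|$ with $s=\operatorname{sign}u(T)$, so $|x-sv|\le2|y-v|$.
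\end{proof}

\subsection{From One Token to All Tokens}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $c\in(0,m)$. The first $l$ tokens evolve independently of the later ones. Let $G_l$ be the set of $(x_2(0),\dots,x_l(0))$ for which there are signs $s_j$ with
\[
\sup_{t\ge0}e^{ct}|x_j(t)-s_jv|<\infty\qquad\text{for all }j\le l.
\]
Each supremum is lower semicontinuous in the initial data, so $G_l$ is a Borel set. We show by induction that $G_l$ has full measure. For $l=1$ there is nothing to prove, because $x_1\equiv v$.

Let $l\ge2$ and fix a point of $G_{l-1}$. Then $x_1,\dots,x_{l-1}$ are given functions of time, and the weights $w_{lj}$ become functions of $t$ and $x=x_l$. Since $\ip{x}{Sx_j}x_j=x_jx_j^\top S^\top x$, the $l$-th equation in \eqref{eq:mamba} is exactly \eqref{eq:driven} with
\begin{equation}\label{eq:split}
p=\frac{Sv}{\gamma},\qquad \beta=\gamma\sum_{j<l}w_{lj},\qquad R=\sum_{j<l}w_{lj}\,\big(x_jx_j^\top-vv^\top\big)S^\top x.
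\end{equation}
We have $\ip{p}{v}=1$ and $\beta\ge\gamma w_{l,l-1}\ge m$. The weights are smooth functions on a compact manifold, so their $C^1$ norms in $x$ are bounded uniformly in $t$. Moreover,
\[
\|x_jx_j^\top-vv^\top\|\le2|x_j-s_jv|\lesssim e^{-ct}.
\]
Thus Lemma~\ref{lem:token} applies, and almost every $x_l(0)$ extends the fixed point of $G_{l-1}$ to a point of $G_l$. By Fubini's theorem, $G_l$ has full measure.

To finish, let $\Omega$ be the union of the complements of $G_L$ over all rational $c\in(0,m)$. The signs do not depend on $c$, because $s_lv=\lim_{t\to\infty}x_l(t)$.
\end{proof}

This completes the proof of the main theorem. The remaining two subsections prove the supplementary results.

\subsection{Positive Interactions}

\begin{proof}[Proof of Proposition~\ref{prop:positive}]
Put $U_{ij}=\ip{x_i}{Sx_j}$, and note that $\gamma=U_{11}>0$. The functions $\lambda_i=\sum_{k<i}w_{ik}U_{ik}\ip{x_i}{x_k}$ are bounded in absolute value by a constant $\Lambda$. From \eqref{eq:mamba},
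\[
\dot U_{ij}=\sum_{k<i}w_{ik}U_{ik}U_{kj}+\sum_{k<j}w_{jk}U_{jk}U_{ik}-(\lambda_i+\lambda_j)U_{ij}.
\]
As long as all the $U_{ij}$ are positive, this gives $U_{ij}(t)\ge U_{ij}(0)e^{-2\Lambda t}$. So none of them reaches zero.

Fix $c\in(0,m)$ and suppose inductively that $|x_j(t)-v|\lesssim e^{-ct}$ for all $j<l$. For large $t$ we then have $U_{j1}\ge\gamma/2$ for all $j<l$, and so
\[
\dot U_{l1}=\sum_{j<l}w_{lj}U_{lj}\big(U_{j1}-\ip{x_l}{x_j}U_{l1}\big)\ge0\qquad\text{whenever }U_{l1}\le\gamma/2.
\]
Hence the positive function $u=U_{l1}/\gamma$ cannot tend to zero. Lemma~\ref{lem:token}(b), applied with \eqref{eq:split}, gives $|x_l(t)-sv|\lesssim e^{-ct}$. Since $s=\lim u\ge0$, we have $s=1$.
\end{proof}

\subsection{Time-Dependent Parameters}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
Fix $0<c<\min\{m,\kappa\}$ and repeat the proof of Theorem~\ref{thm:main}, replacing \eqref{eq:split} by
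\[
p=\frac{S_\infty v}{\gamma},\qquad \beta=\gamma\sum_{j<l}w_{lj},\qquad R=\sum_{j<l}w_{lj}\,\big(x_jx_j^\top S(t)^\top-vv^\top S_\infty^\top\big)x.
\]
Because $\alpha(t)$ and $a(t)$ are bounded, the weights still have uniformly bounded $C^1$ norms in $x$, and $\beta\ge m$ as before. The matrices in parentheses have norm $\lesssim e^{-ct}+e^{-\kappa t}\lesssim e^{-ct}$. So Lemma~\ref{lem:token} applies, and the rest of the argument is unchanged.
\end{proof}

\end{document}
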